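\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}

\title{Identifying the random transfer matrix and the worst risk in generalized structural equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study structural equation models with a random transfer matrix, observed in environments that differ by unknown shifts. The noise may be confounded and may depend on the transfer matrix. The known worst-risk decomposition for these models covers only shifts that are dominated by the training shifts. We show that a constant number of environments determines the worst quadratic risk over every class of shifts. If the transfer matrix switches between $m$ hidden regimes and the shifts have independent coordinates, then three environments generically identify the probability and the causal coefficients of every regime, and two do not. No parametric form is assumed for the noise or the shifts, and of order $m^3$ variables suffice. For Gaussian shifts $9m$ variables suffice, the conditions are explicit, and a moment estimator converges at the parametric rate. We also treat acyclic transfer matrices with continuous laws of bounded linear dimension. For these, five environments generically identify the average total effects and the risk under all shifts independent of the transfer matrix. General losses are more demanding: with $m$ regimes and Gaussian training shifts, the number of environments needed is exactly $\max(3,m)$.
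\end{abstract}

\section{Introduction}
Guarantees for prediction under interventions are usually proved in a linear structural equation model (SEM),
\begin{equation}\label{sem}
\begin{bmatrix}Y^A\\X^A\end{bmatrix}=B\begin{bmatrix}Y^A\\X^A\end{bmatrix}+\epsilon+A,
\end{equation}
with a target $Y^A$, covariates $X^A\in\R^p$, noise $\epsilon$ and a shift $A$ that varies between environments. For deterministic $B$, the worst quadratic risk over a class of unseen shifts can be computed from the observed environments \citep{anchor,kania,drig,berarducci}. \citet{kwa,kwb} extended this worst-risk decomposition to a random matrix $B$, so that the causal structure may differ between units. In all of these results the class of shifts is built from the training environments. Beyond it the worst risk is in general only partially identified \citep{kostin}.

For deterministic $B$ this restriction can be lifted. \citet{backshift} showed that three environments with uncorrelated shift coordinates identify $B$ under arbitrary hidden confounding, and every risk is then known. Their argument, like more recent multi-environment results \citep{xu}, needs a single matrix $B$. Results on mixtures of causal models assume Gaussian components \citep{varambally,kumar}, or recover graphical information when the class label is the only hidden variable \citep{saeed,mazaheri}. To our knowledge it has been open whether a random $B$ can be identified when the noise is left unrestricted.

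This paper gives a positive answer. First, if $B$ switches between finitely many regimes, three environments still suffice, provided there are enough variables. Secondly, five environments suffice for the quadratic risk under a large class of continuous laws of $B$. Thirdly, we find the exact number of environments needed for arbitrary losses and nonlinear predictors. This last result shows that the mixture components themselves are not identified by three environments, although the causal coefficients are.

The proofs use differences of higher moments between environments. Fourth and sixth moments are known to identify generic mixtures of centred Gaussians \citep{ghk,bcmo}. Here each component carries unknown moments of its own, and the task is to eliminate them. For this we use the fact that quadratic forms of high rank behave like independent variables \citep{birch,ah}, and a rank argument in the style of \citet{nw}. The step from the shift covariances of one regime to its coefficients is that of \citet{backshift}.

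Section~\ref{sec:model} sets up the model and states the identification results, Theorems~\ref{main}--\ref{cont}. Their consequences for the worst risk are drawn in section~\ref{sec:risk}. In section~\ref{sec:est} we construct an estimator and bound its error. Section~\ref{sec:disc} discusses what remains open, and section~\ref{sec:proofs} contains the longer proofs.

\section{Identification in a multi-environment setting}\label{sec:model}
Put $d=p+1\ge2$ and $Z^A=(Y^A,X^A)\in\R^d$. We observe the laws of $Z^{A_0},\dots,Z^{A_k}$, where $A_0=0$ gives the observational environment $Z^O$. Neither $B$, $\epsilon$ nor the shifts are observed.

\begin{defin}[SEM with $m$ regimes]
There is a hidden variable $J\in\{1,\dots,m\}$ with $\pi_l=\P(J=l)>0$ and $B=B_J$, and the following hold.
\begin{itemize}
\item The joint law of $(J,\epsilon)$ is the same in all environments, and $\epsilon$ has finite sixth moments.
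\item For $i\ge1$ and given $J=l$, the shift $A_i$ is independent of $\epsilon$. Its coordinates are independent and centred, with finite sixth moments and variances $\sigma_{li}(1),\dots,\sigma_{li}(d)>0$.
\item Each $I-B_l$ is invertible, $B_l$ has zero diagonal, and the product of its entries along any directed cycle has modulus less than one.
\end{itemize}
\end{defin}
The last condition is the normalization of \citet{backshift}, and it holds for every acyclic graph. The regimes may have different graphs, and the target may be shifted. We call the shifts Gaussian if they are Gaussian given $J$.

A quantity is \emph{identified} if it takes the same value, up to relabelling of the regimes, in every SEM with at most $m$ regimes that produces the same observations. The competing SEM need not satisfy any of the rank or genericity conditions below.

Let $T_l=(I-B_l)^{-1}$ and
$$N_l=T_l\,\E[\epsilon\epsilon^T\mid J=l]\,T_l^T,\qquad \Sigma_{li}=T_l\diag(\sigma_{li})T_l^T,\qquad C_{li}=N_l+\Sigma_{li},$$
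with $\Sigma_{l0}=0$. We identify a symmetric matrix $Q$ with the quadratic form $\frac12\xi^TQ\xi$. Products and powers of forms are products of polynomials in $\xi$. The fourth moments of the noise enter through the quartic forms
$$K_l(\xi)=\tfrac1{24}\E\left[(\xi^TT_l\epsilon)^4\mid J=l\right]-\tfrac12N_l(\xi)^2 .$$
For centred noise, $K_l$ is the fourth cumulant divided by $24$.

\begin{defin}[Collective rank]
The collective rank of symmetric matrices $Q_1,\dots,Q_r$ is the least rank of $\sum_ac_aQ_a$ over $c\in\C^r\setminus\{0\}$. We write $\rho$ for the collective rank of the $3m$ matrices $C_{li}$, $1\le l\le m$, $0\le i\le2$.
\end{defin}
Besides lower bounds on $\rho$, we use two conditions.
\begin{itemize}
\item[(V)] For each $l$, the $d$ ratios $\sigma_{l1}(u)/\sigma_{l2}(u)$ are distinct.
\item[(K)] No non-zero form in the span of $K_1,\dots,K_m$ belongs to the ideal of $\C[\xi]$ generated by the $3m$ forms $C_{li}$.
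\end{itemize}
Condition (V) is already needed for $m=1$. Condition (K) is void for centred Gaussian noise. The next proposition shows that all of these requirements are generic.

\begin{prop}\label{generic}
\begin{itemize}
\item[1)] Let $d\ge9m$. Fix any $B_l$, any $K_l$ and any off-diagonal entries of $\E[\epsilon\epsilon^T\mid J=l]$. For almost all values of the diagonal entries and of the shift variances, $\rho\ge d-3m+1$ and (V) and (K) hold.
\item[2)] Suppose instead that the shift variances and $\E[\epsilon\epsilon^T\mid J=l]$ do not depend on $l$, and that the $B_l$ are supported on a graph with $\mu$ vertex-disjoint edges. For almost all values of these parameters and of the edge weights, $\rho\ge\mu-3m+1$ and (V) holds.
\end{itemize}
\end{prop}
The diagonal entries in 1) can be increased, with everything else fixed, by adding independent centred Gaussian variables to the noise. The matrices $B_l$ in 1) are arbitrary, and may for instance differ in a single edge.

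\subsubsection*{Why higher moments are needed}
The quadratic risks of three environments give two differences of second moment matrices, both positive definite. Two such matrices can always be diagonalized simultaneously. The risks are therefore compatible with a deterministic transfer matrix and cannot even reveal that $B$ is random.

Write $F^{(s)}$ for the part of degree $s$ of a series $F$ in $\xi$. Let $\psi_l^{(s)}=\E[(\xi^TT_l\epsilon)^s\mid J=l]/s!$, and let $\Sigma_{li}+\Gamma_{li}$ be the cumulant series of $T_lA_i$ given $J=l$. Then $\Gamma_{li}$ starts in degree three, and each $\Gamma_{li}^{(s)}$ is a linear combination of $d$ powers of linear forms. Conditional independence gives, for $s\le6$,
\begin{equation}\label{mom}
D_i^{(s)}:=\frac{\E[(\xi^TZ^{A_i})^s]-\E[(\xi^TZ^O)^s]}{s!}=\sum_{l=1}^m\pi_l\left(\psi_l\left(e^{\Sigma_{li}+\Gamma_{li}}-1\right)\right)^{(s)} .
\end{equation}
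For Gaussian shifts this reads
\begin{align}
D_i^{(4)}&=\frac12\sum_l\pi_l\left(C_{li}^2-C_{l0}^2\right),\label{four}\\
D_i^{(6)}&=\sum_l\pi_l\left((C_{li}-C_{l0})K_l+\tfrac16\left(C_{li}^3-C_{l0}^3\right)\right).\label{six}
\end{align}

\subsection{Three environments identify the regimes}
Our main result makes no assumption on the shape of the shift distributions.

\begin{thm}\label{main}
There is an absolute constant $c_0$ with the following property. Fix the $\pi_l$, the $B_l$, the conditional laws of $A_1$ and $A_2$, and the conditional moments of the noise up to order three. Suppose that (V) holds and $\rho\ge c_0\sqrt{m^3d}$. Then for Lebesgue almost every $(K_1,\dots,K_m)$, the fourth and sixth moments of $Z^O,Z^{A_1},Z^{A_2}$ identify the number of regimes and all $\pi_l$, $B_l$, $\sigma_{l1}$ and $\sigma_{l2}$.
\end{thm}
By Proposition~\ref{generic}, the rank condition is generic once $d$ exceeds a constant multiple of $m^3$. The proof is in section~\ref{sec:proofs}. For Gaussian shifts the number of regimes may be linear in $d$, and the exceptional set is explicit. We give that proof here, using Lemmas~\ref{alg} and~\ref{cubic} from section~\ref{sec:proofs}.

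\begin{thm}\label{gauss}
Suppose that the shifts are Gaussian, the $\pi_l$ are distinct, $\rho\ge6m$, and (V) and (K) hold. Among SEMs with Gaussian shifts, the fourth and sixth moments of $Z^O,Z^{A_1},Z^{A_2}$ identify the number of regimes and all $\pi_l$, $N_l$, $B_l$, $\sigma_{l1}$ and $\sigma_{l2}$.
\end{thm}
\begin{proof}
Primes refer to a competing SEM, padded with zero forms if it has fewer regimes. Let $C_i=(C_{1i},\dots,C_{mi})^T$, and let $V(\cdot)$ denote the common zero set in $\C^d$.

\textbf{Step 1}: The fourth moments determine each $C_i$ up to an isometry.\\
For $i\ne j$, \eqref{four} gives
\begin{equation}\label{quartic}
\sum_l\pi_l(C_{li}^2-C_{lj}^2)=\sum_l\pi_l'(C_{li}'^2-C_{lj}'^2).
\end{equation}
The gradient of the right-hand side vanishes on $V(C_i',C_j')$. The gradient of the left-hand side can vanish only on $V(C_i,C_j)$, or where the gradients of these $2m$ forms are linearly dependent. By Lemma~\ref{alg} the latter set has codimension at least $\rho-2m+1>2m$. An irreducible component of $V(C_i',C_j')$ has codimension at most $2m$, so it lies in $V(C_i,C_j)$. By Lemma~\ref{alg}, $(C_i',C_j')$ and $(C_i,C_j)$ are bases of the same space. In particular the competitor has $m$ regimes.

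Intersecting over the two choices of $j$ gives $C_i'=G_iC_i$ with $G_i$ invertible. The $C_{li}$ are algebraically independent, so \eqref{quartic} yields
\begin{equation}\label{iso}
\sum_l\pi_lz_l^2=\sum_l\pi_l'(G_iz)_l^2,\qquad z\in\C^m .
\end{equation}

\textbf{Step 2}: The sixth moments remove the isometries.\\
By Lemma~\ref{alg}, $\C[\xi]$ is a free module over the ring generated by the $C_{li}$. By (K) it has a homogeneous basis that contains $1$ and a basis of the span of the $K_l$. Let $\Pi(F)$ be the coefficient of $1$ in $F$, written as a polynomial in variables $x_{li}$ that stand for the $C_{li}$. Then $\Pi(1)=1$, $\Pi(C_{li}F)=x_{li}\Pi(F)$ and $\Pi(K_l)=0$, while $y_l=\Pi(K_l')$ is a quadratic form in $x$. Put $x_i=(x_{li})_l$ and
$$c_i(z)=\frac16\sum_l\left(\pi_lz_l^3-\pi_l'(G_iz)_l^3\right).$$
Equating \eqref{six} for the two models and applying $\Pi$ shows that
$$c_i(x_i)-\sum_l\pi_l'(G_ix_i)_l\,y_l(x)$$
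is the same for $i=0,1,2$. By part 2) of Lemma~\ref{cubic}, $c_i=0$. By \eqref{iso} and part 1) of that lemma, each $G_i$ is a permutation matrix that matches the weights. The weights are distinct, so the three permutations agree. After relabelling, $\pi_l'=\pi_l$ and $C_{li}'=C_{li}$.

\textbf{Step 3}: Recover $B_l$ from $\Sigma_{l1}$ and $\Sigma_{l2}$, as in \citet{backshift}.\\
By (V), the matrix $\Sigma_{l1}\Sigma_{l2}^{-1}=T_l\diag(\sigma_{l1}/\sigma_{l2})T_l^{-1}$ has simple eigenvalues. Hence $T_l'$ and $T_l$ have the same columns up to order and scale. So for some permutation $\nu$, row $u$ of $I-B_l'$ is a multiple of row $\nu(u)$ of $I-B_l$. Both matrices have unit diagonal, and therefore $(B_l')_{u,\nu(u)}(B_l)_{\nu(u),u}=1$ whenever $\nu(u)\neq u$. A non-trivial cycle of $\nu$ would give reciprocal cycle products in $B_l$ and $B_l'$, which is excluded. Thus $B_l'=B_l$, and the shift variances agree as well.
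\end{proof}

\begin{rema}
Condition (K) cannot be dropped. Let $\pi=(2/3,1/3)$. In regime 1 let $T_1\epsilon$ be an equal mixture of centred Gaussians with covariances $N$ and $N+\Delta$. In regime 2 let $T_2\epsilon$ be centred Gaussian with covariance $N+2\Delta$. A second model mixes $N+\Delta$ and $N+2\Delta$ in regime 1 and uses $N$ in regime 2. With shift covariances $\Sigma_{1i}-\Delta$ and $\Sigma_{2i}+2\Delta$, it has the same three laws. For $d\ge18$, generic parameters and small $\Delta$, the other hypotheses of Theorem~\ref{gauss} hold.
\end{rema}

Neither theorem holds with fewer environments.

\begin{prop}\label{two}
If $k=1$ and $A_1$ is Gaussian, then $B_1$ is not identified. Neither is the quadratic risk under an independent centred unit-variance shift of the first coordinate.
\end{prop}
\begin{proof}
Let $U$ be a small non-trivial rotation of the first two coordinates. Write $T_1\diag(\sigma_{11})^{1/2}U=T_1'\diag(\sigma_{11}')^{1/2}$, with $\sigma_{11}'$ chosen so that $T_1'^{-1}$ has unit diagonal. Then $B_1'=I-T_1'^{-1}$ is close to $B_1$ and satisfies the normalization. In regime 1 use $B_1'$, $\sigma_{11}'$ and the noise $T_1'^{-1}T_1\epsilon$. Both observed laws are unchanged. The first columns of $T_1$ and $T_1'$ are not proportional, so the risk \eqref{risk} below changes for almost every $\beta$.
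\end{proof}

\subsection{Transfer matrices with continuous laws}
In this subsection only, $B$ need not take finitely many values. We assume that $B$ is bounded and almost surely acyclic, although its graph may be random. The joint law of $(B,\epsilon)$ is the same in all environments. The shifts $A_1,\dots,A_4$ are independent of $(B,\epsilon)$ and have independent centred coordinates with positive variances $\sigma_i(u)$. Noise and shifts have finite eighth moments.

Let $T=(I-B)^{-1}$. Let the random variables $f_1,\dots,f_r$ be a basis of the span of all products of two entries of $T$. We call $r$ the \emph{dimension} of the model. Define matrices $Q_{ai}$ and quartic forms $\bar K_a$ by
$$T\diag(\sigma_i)T^T=\sum_{a=1}^rf_aQ_{ai},\qquad \bar K_a(\xi)=\tfrac1{24}\E\left[f_a\,(\xi^TT\epsilon)^4\right].$$

\begin{thm}\label{cont}
There is an absolute constant $c_0$ with the following property. Fix the laws of $B$ and of the shifts, and the moments of $\epsilon$ given $B$ up to order three. Suppose that the ratios $\sigma_1(u)/\sigma_2(u)$ are distinct and that the $4r$ matrices $Q_{ai}$ have collective rank at least $c_0r^3\sqrt d$. Then for almost every $(\bar K_1,\dots,\bar K_r)$, the moments of order at most eight of the five environments identify all moments of $T$ of order at most eight, among all models of this subsection with dimension at most $r$.
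\end{thm}
In particular the average total effects $\E[T]$ and the map $S\mapsto\E[TST^T]$ are identified. The rank condition holds in wide networks whose coefficients are driven by a few random factors.

\begin{prop}\label{factor}
Let $B=\sum_{a=1}^tU_aB^{(a)}$, where $U\in\R^t$ is bounded and has a density. Let the $B^{(a)}$ be supported on an acyclic graph whose longest directed paths have $L$ edges, and suppose that there are $\mu\ge4\binom{t+2L}{t}$ vertex-disjoint paths of this length. For almost all $B^{(a)}$ and shift variances, $r=\binom{t+2L}{t}$ and the $Q_{ai}$ have collective rank at least $\mu-4r+1$.
\end{prop}

\subsection{The worst risk over arbitrary classes of shifts}\label{sec:risk}
Let $A$ be a new square integrable shift with $\E[\epsilon A^T\mid J]=0$, and put $S_l=\E[AA^T\mid J=l]$. Its coordinates need not be independent. With $b=(1,-\beta^T)^T$, the quadratic risk is
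\begin{equation}\label{risk}
R_A(\beta)=\E\left[(Y^A-\beta^TX^A)^2\right]=R_O(\beta)+\sum_l\pi_l\,b^TT_lS_lT_l^Tb .
\end{equation}
For a non-empty set $\mathcal S$ of tuples $(S_1,\dots,S_m)$, let $W_{\mathcal S}(\beta)$ be the supremum of \eqref{risk} over $\mathcal S$. The class $S_l\preccurlyeq\gamma\sum_iw_i^2\diag(\sigma_{li})$ gives $W_{\mathcal S}=R_O+\gamma\sum_iw_i^2(R_{A_i}-R_O)$. This is the decomposition of \citet{kwa} for conditionally uncorrelated training shifts. By \eqref{risk}, our theorems cover every other class as well.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main} or Theorem~\ref{gauss}, three environments identify $W_{\mathcal S}$, and hence its minimizers, for every $\mathcal S$. In the setting of Theorem~\ref{cont}, five environments identify the worst risk over every class of centred shifts independent of $(B,\epsilon)$.
\end{corollary}
For example, the worst risk over all shifts with $\E\Vert A\Vert^2\le\gamma$, in any direction and with any dependence on the regime, is the identified convex function
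$$R_O(\beta)+\gamma\max_{1\le l\le m}\Vert T_l^Tb\Vert^2 .$$

For general losses and nonlinear predictors the whole law of $Z^A$ is needed. Let $\varphi$ be the column vector of the characteristic functions of $Z^{A_0},\dots,Z^{A_k}$. Let $H(\xi)$ be the $(k+1)\times m$ matrix with entries $H_{il}=e^{-\Sigma_{li}(\xi)}$. For a new shift $A$ that is independent of $\epsilon$ given $J$, let $\chi$ be the row vector of the characteristic functions of $T_lA$ given $J=l$.

\begin{thm}\label{loss}
Suppose that the training shifts are Gaussian.
\begin{itemize}
\item[1)] Let $k\ge2$, let the hypotheses of Theorem~\ref{gauss} hold for the environments $0,1,i$ whenever $2\le i\le k$, and let $H(\xi)$ have rank $m$ for some $\xi$. Then, among SEMs with Gaussian training shifts, the law of $Z^A$ is identified for every such $A$. For almost every $\xi$ its characteristic function equals $\chi(\xi)H(\xi)^+\varphi(\xi)$, where $H^+$ is the pseudo-inverse.
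\item[2)] Let $k+1<m$, and let each conditional law of the noise have a density bounded below by $c(1+\Vert z\Vert)^{-a}$ for some $a,c>0$. Let $A$ be centred and Gaussian given $J$, and suppose that $H(\xi)$ with the row $\chi(\xi)$ appended has rank $k+2$ for some $\xi$. Then the law of $Z^A$ is not identified, even if all $\pi_l$, $B_l$ and $\sigma_{li}$ are known.
\end{itemize}
\end{thm}
\begin{proof}
Let $\phi_l$ be the characteristic function of $T_l\epsilon$ given $J=l$. Then $\varphi=H\,(\pi_l\phi_l)_l$, and $Z^A$ has characteristic function $\chi\,(\pi_l\phi_l)_l$.

In 1), Theorem~\ref{gauss} identifies $H$ and the $T_l$, with consistent labels because the weights are distinct. Since $H$ is real analytic, it has rank $m$ almost everywhere, and the formula follows. A characteristic function is continuous, so it is determined by these values.

In 2), choose $k+2$ columns of the extended matrix whose determinant $\delta(\xi)$ is not identically zero. Let $\kappa_l(\xi)$ be the cofactors of the last row, and put $\kappa_l=0$ for the remaining columns. Then $H\kappa=0$ and $\chi\kappa=\delta$. Take a real, even, smooth function $g$, compactly supported away from the origin, with $g\delta\not\equiv0$. The inverse Fourier transform of $g\kappa_l$ is a real Schwartz function with integral zero. By the lower bound on the densities, $\phi_l+\eta g\kappa_l/\pi_l$ is a characteristic function for small $\eta>0$. These noise laws leave $\varphi$ unchanged and add $\eta g\delta$ to the characteristic function of $Z^A$.
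\end{proof}
At a fixed $\xi\ne0$ the entries of $H$ below its first row vary independently with the shift variances, and so do those of a Gaussian $\chi$. The rank condition in 1) is therefore generic when $k+1\ge m$, and the one in 2) is generic when $k+1<m$. Together with Propositions~\ref{generic} and~\ref{two}, this shows for $d\ge9m$ that $\max(3,m)$ is the least number of Gaussian environments that generically determines every risk, whatever the shape of the noise.

\section{Estimation of the regimes and of the worst-risk minimizer}\label{sec:est}
Assume the hypotheses of Theorem~\ref{gauss}. We observe an i.i.d.\ sample from each of the three environments, and $n$ is the smallest sample size. Put $\vartheta=(\pi_l,C_{li})_{l,i}$ and $\theta=(\vartheta,K_1,\dots,K_m)$. Let $\Theta$ be a compact set of such parameters, with $\pi_1\ge\dots\ge\pi_m>0$, that contains the true $\theta$. Let $D(\theta)$ collect the right-hand sides of \eqref{four} and \eqref{six} for $i=1,2$, and let $\hat D$ collect the corresponding differences of sample moments. Define $\hat\theta$ as a measurable minimizer of $\Vert D(\cdot)-\hat D\Vert$ over $\Theta$.

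We compute $\hat B_l$ from $\hat\vartheta$ by the eigendecomposition and normalization in Step 3 above, and set $\hat B_l=0$ if this fails. For a bounded set $\mathcal S$, let $\hat W_{\mathcal S}$ be obtained by inserting $\hat\pi_l$, $\hat B_l$ and the empirical observational risk in \eqref{risk}. Let $\hat\beta$ minimize $\hat W_{\mathcal S}$.

\begin{thm}\label{est}
There is a constant $\kappa$, depending on $\theta$ and $\Theta$, such that
\begin{equation}\label{lip}
\Vert\vartheta'-\vartheta\Vert\le\kappa\Vert D(\theta')-D(\theta)\Vert\qquad\text{for all }\theta'\in\Theta .
\end{equation}
If moreover $\E[Z^O(Z^O)^T]$ is non-singular, then the following hold as $n\to\infty$.
\begin{itemize}
\item Almost surely, $\hat\pi_l\to\pi_l$, $\hat B_l\to B_l$ and $W_{\mathcal S}(\hat\beta)\to\min W_{\mathcal S}$.
\item If the noise has $6q$ finite moments for some $q\ge2$, then $\E\Vert\hat\vartheta-\vartheta\Vert^q=O(n^{-q/2})$. Both $\Vert\hat B_l-B_l\Vert$ and $W_{\mathcal S}(\hat\beta)-\min W_{\mathcal S}$ are then $O_P(n^{-1/2})$.
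\end{itemize}
\end{thm}
\begin{proof}[Proof of the two claims from \eqref{lip}]
By the definition of $\hat\theta$, $\Vert\hat\vartheta-\vartheta\Vert\le2\kappa\Vert\hat D-D(\theta)\Vert$. The law of large numbers and the Marcinkiewicz--Zygmund inequality give the statements on $\hat\vartheta$. The eigenvalues in Step 3 are simple, so $\hat B_l$ is a smooth function of $\hat\vartheta$ near $\vartheta$.

Since $\mathcal S$ is bounded, $|\hat W_{\mathcal S}(\beta)-W_{\mathcal S}(\beta)|\le\delta_n\Vert b\Vert^2$ for all $\beta$. Here $\delta_n\to0$ almost surely, and $\delta_n=O_P(n^{-1/2})$ under the moment condition. Also $W_{\mathcal S}(\beta)\ge\lambda\Vert b\Vert^2$, where $\lambda>0$ is the least eigenvalue of $\E[Z^O(Z^O)^T]$. When $\delta_n<\lambda$ it follows that $W_{\mathcal S}(\hat\beta)\le\frac{\lambda+\delta_n}{\lambda-\delta_n}\min W_{\mathcal S}$.
\end{proof}

\section{Discussion}\label{sec:disc}
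With enough variables, a transfer matrix with finitely many regimes can be recovered from as few environments as a deterministic one, under arbitrary hidden confounding. The class of shifts in worst-risk minimization can then be chosen to suit the application.

The results have limitations. We do not know the optimal relation between $m$ and $d$ in Theorem~\ref{main}, and its exceptional set is not explicit. The estimator covers Gaussian shifts only. It requires a non-convex minimization, and we have no bound on the constant in \eqref{lip}. An efficient algorithm with explicit sample size bounds is the natural next step. It is also open whether fewer than five environments suffice in Theorem~\ref{cont}.

\section{Additional proofs}\label{sec:proofs}
\subsection{Algebraic lemmas}
We use the following standard facts \citep[Chapters 17 and 18]{eisenbud}. Forms $Q_1,\dots,Q_r$ of positive degree are a regular sequence exactly when $V(Q)$ has codimension $r$. In that case:
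\begin{itemize}
\item They are algebraically independent. Homogeneous lifts of a basis of $\C[\xi]/(Q)$ form a basis of $\C[\xi]$ as a free $\C[Q]$-module, and the number of basis elements of each degree depends only on $d$ and the degrees of the $Q_a$.
\item Every relation $\sum_aQ_aF_a=0$ is a Koszul relation, that is, $F=\Omega Q$ with $\Omega$ a skew-symmetric matrix of polynomials.
\item If the gradients of the $Q_a$ are independent outside a subset of codimension at least two in $V(Q)$, then $\C[\xi]/(Q)$ is normal by Serre's criterion. Being graded, it is then a domain.
\end{itemize}
The real points of a proper complex algebraic set have Lebesgue measure zero.

\begin{lemma}\label{alg}
Let the quadratic forms $Q=(Q_1,\dots,Q_r)^T$ have collective rank $\varrho$.
\begin{itemize}
\item[1)] The set $\Lambda$ where their gradients are dependent has codimension at least $\varrho-r+1$.
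\item[2)] If $\varrho\ge2r-1$, they form a regular sequence.
\item[3)] Let $\varrho\ge2r+1$. If $Q'$ is a vector of $r$ quadratic forms and some irreducible component of $V(Q')$ lies in $V(Q)$, then $Q'=GQ$ with $G$ invertible.
\end{itemize}
\end{lemma}
\begin{proof}
The set $\Lambda$ is the union of the kernels of $\sum_ac_aQ_a$, with $c$ in a projective space of dimension $r-1$. This gives 1). A component of $V(Q)$ of codimension less than $r$ would lie in $\Lambda$, which gives 2).

In 3), $\Lambda$ has codimension at least $r+2$, so the ideal $(Q)$ is prime. The given component has codimension at most $r$ and hence equals $V(Q)$. So every $Q_a'$ lies in $(Q)$, that is, $Q'=GQ$. If $G$ were singular, all components of $V(Q')$ would have codimension less than $r$.
\end{proof}

\begin{lemma}\label{cubic}
\begin{itemize}
\item[1)] Let $\pi,\pi'\in\R^m$ have positive entries, and let $\sum_l\pi_lz_l^s=\sum_l\pi_l'(Gz)_l^s$ for $s=2,3$ and all $z$. Then $(Gz)_l=z_{\nu(l)}$ and $\pi_l'=\pi_{\nu(l)}$ for a permutation $\nu$.
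\item[2)] Let $c_0,c_1,c_2$ be cubic forms on $\C^m$, let $M_0,M_1,M_2$ be invertible, and let $y$ be a vector of $m$ quadratic forms in $x=(x_0,x_1,x_2)$. If $c_i(x_i)+(M_ix_i)^Ty(x)$ does not depend on $i$, then $c_0=c_1=c_2=0$.
\end{itemize}
\end{lemma}
\begin{proof}
For 1), the Hessian determinants of the two cubics give $\prod_l\pi_lz_l=(\det G)^2\prod_l\pi_l'(Gz)_l$. By unique factorization, $(Gz)_l=g_lz_{\nu(l)}$ for a permutation $\nu$. Then $\pi_l'g_l^2=\pi_{\nu(l)}=\pi_l'g_l^3$, so $g_l=1$.

For 2), let $\{i,j,g\}=\{0,1,2\}$ and set $x_g=0$. The common value is then zero. In the expression with index $i$, the terms of degree one in $x_i$ show that $y$ vanishes when $x_i=x_g=0$. The expression with index $j$ now gives $c_j=0$.
\end{proof}

The next lemma shows that generic quartic coefficients determine the span of the quadratic forms that multiply them.

\begin{lemma}\label{span}
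Let $Q_1,\dots,Q_k$ be vectors of $r$ quadratic forms, whose $kr$ entries have collective rank at least $4r+1$. Let vectors $Q_i'(\tau)$ of $r$ quadratic forms and sextic forms $F_i(\tau)$ depend polynomially on $\tau\in\C^t$, where $t<(d-2r)^4/24$. The following holds for all vectors $K$ of $r$ quartic forms outside a proper algebraic set. If
\begin{equation}\label{system}
Q_i^TK=Q_i'(\tau)^TK'+F_i(\tau),\qquad 1\le i\le k,
\end{equation}
for some $\tau$ and some vector $K'$ of quartic forms, then there is one invertible $G$ with $Q_i'(\tau)=GQ_i$ for all $i$.
\end{lemma}
\begin{proof}
Fix a $\tau$ for which no such $G$ exists. The set of $K$ for which \eqref{system} is solvable is empty or a translate of
$$\mathcal K=\{K:\ Q_i^TK=Q_i'^TK'\text{ for all }i\text{ and some common }K'\}.$$
We claim that $\mathcal K$ has codimension at least $(d-2r)^4/24$. On an irreducible variety $X$ of dimension at least $d-2r$, some $d-2r$ coordinates are algebraically independent. The restrictions of the quartic forms to $X$ therefore span a space of at least the claimed dimension.

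Suppose first that for some $i$, $Q_i'$ is not an invertible linear image of $Q_i$. Let $X$ be a component of $V(Q_i')$. By Lemma~\ref{alg}, some entry of $Q_i$ does not vanish identically on $X$, and multiplication by it is injective on polynomial functions on $X$. The map $K\mapsto(Q_i^TK)|_X$ thus has rank at least $(d-2r)^4/24$, and it vanishes on $\mathcal K$.

Otherwise $Q_i'=G_iQ_i$ with invertible $G_i$, and $G_i\ne G_j$ for some $i,j$. For $K\in\mathcal K$ we have $Q_i^T(K-G_i^TK')=0$. This is a Koszul relation, so $K=G_i^TK'$ on $V(Q_i)$, and similarly for $j$. Hence $(G_i^{-T}-G_j^{-T})K$ vanishes on a component $X$ of $V(Q_i,Q_j)$. This proves the claim.

The pairs $(\tau,K)$ for which \eqref{system} is solvable and no $G$ exists form a constructible set. By the claim and the bound on $t$, its dimension is smaller than that of the space of all $K$. The closure of its projection is the required algebraic set.
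\end{proof}

The last lemma lets us treat any shift with independent coordinates as Gaussian, up to an error of low rank. For a polynomial in $(\eta,\zeta)\in\C^h\times\C^h$, let its \emph{rank} be the least number of products $f(\eta)g(\zeta)$ that sum to it. Rank is subadditive and submultiplicative, and a form of bidegree $(a,b)$ has rank at most $h^{\min(a,b)}$. Put $\omega=\eta^T\zeta$. The coefficient matrix of $\omega^s$ is diagonal, and its rank is $\binom{h+s-1}{s}\ge h^s/s!$.

\begin{lemma}\label{restrict}
Let $Q_1,\dots,Q_r$ have collective rank $\varrho\ge r$, and put $h=\lfloor\varrho/r\rfloor$. For each $x\in\C^r$ there is a linear map $F\mapsto[F]_x$ from forms of degree $2s$ in $\xi$ to forms of bidegree $(s,s)$ in $(\eta,\zeta)$, with the following properties.
\begin{itemize}
\item[1)] $[1]_x=1$ and $[Q_a]_x=x_a\omega$. For every quadratic form $F$, $[F]_x$ is linear in $x$.
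\item[2)] Let $\psi$ be any polynomial and $\Sigma$ any quadratic form. Let $\Gamma$ start in degree three, with each homogeneous part a linear combination of $d$ powers of linear forms. For $s=2,3,4$, the difference
$$\left[\left(\psi(e^{\Sigma+\Gamma}-1)\right)^{(2s)}\right]_x-\sum_{j=1}^s\frac1{j!}\,[\psi^{(2s-2j)}]_x\,[\Sigma]_x^j$$
has rank at most $c_1dh^{s-2}$, where $c_1$ is an absolute constant.
\end{itemize}
\end{lemma}
\begin{proof}
For non-zero $c\in\C^{r\times h}$, the equation $\sum_{a,j}c_{aj}Q_av_j=0$ imposes at least $\varrho$ independent linear conditions on $V=(v_1,\dots,v_h)\in\C^{d\times h}$. Up to scale, $c$ has $rh-1<\varrho$ parameters. So for some $V$ the matrix $(Q_1V,\dots,Q_rV)$ has full column rank, and there are $W_a\in\C^{d\times h}$ with $W_a^TQ_bV=\delta_{ab}I$. Let $[F]_x$ be the part of bidegree $(s,s)$ of $F(V\eta+\sum_ax_aW_a\zeta)$. Then 1) holds.

The form $(\psi(e^{\Sigma+\Gamma}-1))^{(2s)}$ is a linear combination of boundedly many products of $\Sigma$ and of homogeneous parts of $\psi$ and $\Gamma$. Expand each factor by bidegree. A term with factors of bidegrees $(a_t,b_t)$, where $\sum a_t=\sum b_t=s$, has rank at most $h^{\sum\min(a_t,b_t)}$. This is at most $h^{s-1}\le dh^{s-2}$ unless $a_t=b_t$ for all $t$.

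Consider the terms with $a_t=b_t$ for all $t$. The bracket of a power of a linear form has rank at most one, so $[\Gamma^{(2j)}]_x$ has rank at most $d$. A term with such a factor, where $j\ge2$, has rank at most $dh^{s-j}\le dh^{s-2}$. The remaining terms form the displayed sum.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Since $\rho\le d$, the hypothesis gives $d\ge\rho\ge c_0^2m^3$. All implied constants below are absolute, and $c_0$ is chosen large compared to them. A competitor with fewer than $m$ regimes is padded with regimes of weight zero.

\textbf{Step 1}: Determine the span of the shift covariances.\\
By \eqref{mom}, $D_i^{(6)}$ equals $\sum_l\pi_l\Sigma_{li}K_l$ plus a polynomial in the weights, the $T_l$, the cumulants of the shift coordinates up to order six, and $\psi_l^{(1)},\psi_l^{(2)},\psi_l^{(3)}$. For the true model these quantities are fixed. For the competitor they form a vector $\tau$ with $O(md^3)$ coordinates, which is fewer than $(d-2m)^4/24$. Apply Lemma~\ref{span} with $Q_i=(\pi_l\Sigma_{li})_l$ and $Q_i'=(\pi_l'\Sigma_{li}')_l$. For almost every $(K_1,\dots,K_m)$, every competitor then has $m$ regimes and
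$$(\Sigma_{li}')_l=G\,(\Sigma_{li})_l,\qquad i=1,2,$$
for one invertible $G$.

\textbf{Step 2}: Use the fourth moments to control the competing noise.\\
Apply Lemma~\ref{restrict} to the $3m$ forms $N_l,\Sigma_{l1},\Sigma_{l2}$. They have collective rank $\rho$, so $h^2\ge c_0^2md/36$. We assign the value $0$ to each $N_l$ and the value $x_{li}$ to $\Sigma_{li}$, and write $x=(x_1,x_2)\in(\C^m)^2$. In bidegree $(s,s)$, let $\approx$ denote equality up to rank $O(mdh^{s-2})$. Each conclusion below combines a bounded number of such relations. Since $c_0$ is large, $\alpha\omega^s\approx0$ then forces $\alpha=0$ for a scalar $\alpha$. Put
$$P_s(z)=\sum_l\left(\pi_lz_l^s-\pi_l'(Gz)_l^s\right),\qquad L(w,x)=\omega\sum_l\pi_l'w_l[N_l']_x .$$
The map $L$ is bilinear. Equality of $D_i^{(4)}$ in the two models, together with \eqref{mom} and Lemma~\ref{restrict}, gives
\begin{equation}\label{approx}
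\tfrac12P_2(x_i)\,\omega^2\approx L(Gx_i,x),\qquad i=1,2,
\end{equation}
for all $x$. Subtract the relations for $i=1$ at $(x_1,x_2)$ and at $(x_1,0)$. As $G$ is invertible, we get $L(w,(0,x_2))\approx0$ for all $w$ and $x_2$. In the same way $i=2$ gives $L(w,(x_1,0))\approx0$. Hence $L(w,x)\approx0$ for all $w$ and $x$, and \eqref{approx} gives $P_2=0$.

\textbf{Step 3}: Eliminate the fourth moments of the noise from $D_i^{(6)}$.\\
Equality of $D_i^{(6)}$ gives
$$\omega\sum_l\left(\pi_lx_{li}[\psi_l^{(4)}]_x-\pi_l'(Gx_i)_l[\psi_l'^{(4)}]_x\right)+\tfrac16P_3(x_i)\,\omega^3\approx\tfrac12\,\omega\,L(w,x),$$
where $w_l=(Gx_i)_l^2$. By Step 2 the right-hand side has rank $O(mdh)$. Take $x=(z,2z)$ and subtract twice the relation for $i=1$ from the relation for $i=2$. The sums over $l$ cancel, and we are left with $P_3(z)\omega^3\approx0$. So $P_3=0$.

By Lemma~\ref{cubic}, $G$ is a permutation matrix that matches the weights. After relabelling, $\pi_l'=\pi_l$ and $\Sigma_{li}'=\Sigma_{li}$. Step 3 in the proof of Theorem~\ref{gauss} does not use Gaussianity, and it completes the proof.
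\end{proof}

\subsection{Proof of Theorem \ref{cont}}
\begin{proof}
As before, $d$ and the collective rank are at least $c_0^2r^6$. We regard $f=(f_1,\dots,f_r)$ as a vector of quadratic forms in $T$. For a competitor of smaller dimension, the vectors $(Q_{ai}')_a$ are padded with zeros.

\textbf{Step 1}: Reduce to a finite sum.\\
Since $B$ is acyclic, $T$ has unit diagonal. On the support of $T$, the polynomials of degree at most eight are therefore spanned by products of four of the $f_a$. They form a space of dimension $M\le r^4$. Choose points $T_1,\dots,T_M$ in the support and polynomials $\ell_1,\dots,\ell_M$ such that $P(T)=\sum_l\ell_l(T)P(T_l)$ for every $P$ in this space. The moments of $TA_i$ given $T$, up to order eight, are such polynomials. Hence \eqref{mom} holds for $s\le8$ with $M$ terms, with $\pi_l\psi_l^{(j)}$ replaced by $\E[\ell_l(T)(\xi^TT\epsilon)^j]/j!$. The same applies to the competitor.

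\textbf{Step 2}: Determine the $Q_{ai}$.\\
The fourth moments of the noise enter $D_i^{(6)}$ only through $\sum_aQ_{ai}\bar K_a$. The other terms are fixed for the true model. By Step 1, the other terms of the competitor and its $Q_{ai}'$ depend polynomially on $O(r^4d^3)$ parameters. Lemma~\ref{span} applies. For almost every $\bar K$ we can therefore change the basis $f'$ so that
$$T'\diag(\sigma_i')T'^T=\sum_af_a'Q_{ai},\qquad 1\le i\le4 .$$

\textbf{Step 3}: Match the first four moments of $f$ and $f'$.\\
Equality of $D_1^{(2)}$ gives $\E f=\E f'$. Apply Lemma~\ref{restrict} to the $4r$ forms $Q_{ai}$, so that $h^2\ge c_0^2r^4d/64$. Fix $z\in\C^r$ and assign to $Q_{ai}$ the integer multiple $i\,z_a$ of $z_a$. Let $s\in\{2,3,4\}$. By Step 1, up to rank $O(r^4dh^{s-2})$,
$$[D_i^{(2s)}]_x\quad\text{equals}\quad\sum_{j=1}^s\frac{i^j\omega^j}{j!\,(2s-2j)!}\left[\E\left((z^Tf)^j(\xi^TT\epsilon)^{2s-2j}\right)\right]_x .$$
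This is a polynomial of degree at most $s$ in the environment index $i$. Its $s$th finite difference over $i=0,\dots,s$ is $\E[(z^Tf)^s]\,\omega^s$. The same holds for the competitor. Since $\omega^s$ has rank at least $h^s/24$ and $c_0$ is large, $\E[(z^Tf)^s]=\E[(z^Tf')^s]$.

\textbf{Step 4}: Recover the moments of $T$.\\
Write $\operatorname{vec}(T)\operatorname{vec}(T)^T=\sum_af_aE_a$ with fixed symmetric matrices $E_a$, and put $U'=\sum_af_a'E_a$. If a polynomial of degree at most two vanishes almost surely at $f$, then its square has mean zero at $f'$ by Step 3. So it vanishes almost surely at $f'$. Apply this to the $2\times2$ minors, and to the equations $T_{uu}T_{vv}=1$. It follows that $U'=\operatorname{vec}(\tilde T)\operatorname{vec}(\tilde T)^T$ for a real matrix $\tilde T$ with unit diagonal.

The matrix $T\diag(\sigma_i)T^T$ is a linear function of $\operatorname{vec}(T)\operatorname{vec}(T)^T$, and this function maps $E_a$ to $Q_{ai}$. Hence
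$$\tilde T\diag(\sigma_i)\tilde T^T=T'\diag(\sigma_i')T'^T .$$
In particular $\tilde T$ is invertible. The ratios $\sigma_1(u)/\sigma_2(u)$ are distinct, so column $u$ of $\tilde T$ is a multiple of column $\nu(u)$ of $T'$, for a permutation $\nu$. Since $\tilde T_{uu}=1$, we have $T'_{u,\nu(u)}\ne0$ for all $u$. Acyclicity of $B'$ forces $\nu$ to be the identity, and the unit diagonals give $\tilde T=T'$.

Every monomial of degree at most eight in $T'$ is thus the same quartic polynomial in $f'$ as the corresponding monomial in $T$ is in $f$. Step 3 finishes the proof.
\end{proof}

\subsection{Proof of Propositions \ref{generic} and \ref{factor}}
\begin{proof}
Condition (V) clearly holds almost everywhere. A lower bound on a collective rank is a Zariski open condition, because the coefficient vector ranges over a projective space. It therefore holds almost everywhere as soon as it holds at one complex parameter value.

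\textbf{Step 1}: The rank bound in part 1) of Proposition~\ref{generic}.\\
Here $C_{li}=T_l(O_l+\diag v_{li})T_l^T$, with fixed $O_l$ and free vectors $v_{li}$. For any matrix $M$, the set of $v\in\C^d$ for which $M+\diag v$ has rank at most $d-3m$ has dimension at most $d-3m$. Indeed, the leading terms of the principal minors of size $d-3m+1$ show that its points at infinity have at most $d-3m$ non-zero coordinates.

Fix $c\ne0$, and vary one $v_{li}$ with $c_{li}\ne0$. We see that $\sum c_{li}C_{li}$ has rank at most $d-3m$ only on a set of parameters of codimension at least $3m$. Up to scale, $c$ has $3m-1$ parameters, and the bound follows.

\textbf{Step 2}: Condition (K).\\
Being a regular sequence is an open condition. On that open set the quartic part of the ideal has constant dimension, so (K) is open there too. Both conditions are invariant under scaling. By taking the $v_{li}$ large, it is thus enough to find an example with $O_l=0$.

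Choose $m$ points at which no non-zero form in the span of the $K_l$ vanishes simultaneously. Let $\mathcal L_l$ be the space of forms $T_l\diag(v)T_l^T$ that vanish at these points. At a common zero $\xi$ of $\mathcal L_l$, the vector of squared coordinates of $T_l^T\xi$ lies in a fixed space of dimension at most $m$. So $V(\mathcal L_l)$ has dimension at most $m<d-3m+1$. We can therefore choose the $C_{li}\in\mathcal L_l$ one at a time, each not identically zero on any component of the zero set of its predecessors. They form a regular sequence. Their ideal vanishes at the $m$ points, so (K) holds.

\textbf{Step 3}: Part 2) of Proposition~\ref{generic}, and Proposition~\ref{factor}.\\
Suppose that $s$ matrices are block diagonal, and that $\mu$ of the blocks depend polynomially on separate parameters. Suppose also that for every $c\ne0$, each of these blocks of the combination with coefficients $c$ is non-zero for some parameter value. For fixed $c$, the vanishing of $s$ given blocks then has codimension at least $s$. So for generic parameters no non-trivial combination has $s$ vanishing blocks among the $\mu$, and the collective rank is at least $\mu-s+1$.

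For part 2), keep only the $\mu$ disjoint edges and take $\E[\epsilon\epsilon^T]$ diagonal. Let an edge have weight $w_l$ in regime $l$, and let its source have second moment $v_i$ in environment $i$. The off-diagonal entry of its block is $\sum_{l,i}c_{li}w_lv_i$, which is a non-zero polynomial. Take $s=3m$.

For Proposition~\ref{factor}, expand $T\diag(\sigma_i)T^T$ in the $\binom{t+2L}{t}$ monomials of degree at most $2L$ in $U$, with coefficients $Q_{ai}$. Keep only the $\mu$ disjoint paths. Given $c\neq0$, choose $i$ with $(c_{ai})_a\ne0$, and view this vector as a linear functional on polynomials in $U$. On one path, give every edge the weight $w^TU$. Set all variances to zero, except for a unit variance at the first vertex in environment $i$. The entries of the block are then the values of the functional at $(w^TU)^j$, $0\le j\le2L$. These powers span all polynomials of degree at most $2L$ as $w$ varies, so the block is non-zero for some $w$.

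This gives the rank bound. In particular the $Q_{a1}$ are linearly independent, so every monomial lies in the span of the products of two entries of $T$. Since $U$ has a density, the monomials are a basis of that span.
\end{proof}

\subsection{Proof of inequality \eqref{lip}}
\begin{proof}
\textbf{Step 1}: Reduce to the derivative of $D$.\\
Suppose that \eqref{lip} fails. Then there are $\theta_j\in\Theta$ with $\varepsilon_j=\Vert\vartheta_j-\vartheta\Vert>0$ and $\Vert D(\theta_j)-D(\theta)\Vert=o(\varepsilon_j)$. About the competitor, Steps 1 and 2 in the proof of Theorem~\ref{gauss} use only \eqref{four}, \eqref{six} and positivity of the weights. By compactness, therefore, $\varepsilon_j\to0$.

Let $\mathcal A_j$ be the linear map $K\mapsto(\sum_l\pi_l\Sigma_{li}K_l)_{i=1,2}$ on vectors of quartic forms, evaluated at $\vartheta_j$. For large $j$ the $2m$ forms $\pi_l\Sigma_{li}$ are a regular sequence, as they are in the limit. Since $\C[\xi]$ is free over the ring they generate, with basis elements of fixed degrees, $\mathcal A_j$ has the same rank as its limit. Its pseudo-inverse is thus bounded. By \eqref{six}, $\mathcal A_j(K_j-K)=O(\varepsilon_j)$, where $K_j$ denotes the vector of quartics in $\theta_j$. So we may replace $K_j$ by a vector $K+O(\varepsilon_j)$ without changing $D(\theta_j)$. A subsequence of $(\theta_j-\theta)/\varepsilon_j$ then converges to some $(\dot\pi,\dot C,\dot K)$ in the kernel of the derivative of $D$ at $\theta$, with $(\dot\pi,\dot C)\ne0$.

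\textbf{Step 2}: Show that $(\dot\pi,\dot C)=0$.\\
Put $F_{li}=\pi_l\dot C_{li}+\frac12\dot\pi_lC_{li}$. Differentiating \eqref{four} gives $C_i^TF_i=C_g^TF_g$ for $i\ne g$. This is a Koszul relation for both choices of $g$. Hence $F_i=\Omega_iC_i$ with a constant skew-symmetric matrix $\Omega_i$. In particular $\Pi(\dot C_{li}K_l)=0$, with $\Pi$ as in the proof of Theorem~\ref{gauss}. Differentiate \eqref{six} and apply $\Pi$. We find that
$$\sum_l\left(\tfrac12x_{li}^2(\Omega_ix_i)_l-\tfrac1{12}\dot\pi_lx_{li}^3\right)+\sum_l\pi_lx_{li}\,\Pi(\dot K_l)$$
does not depend on $i$. By Lemma~\ref{cubic} the first sum vanishes identically. As $\Omega_i$ has zero diagonal, $\dot\pi=0$ and $\Omega_i=0$. Then $\dot C=0$, which contradicts Step 1.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ananyan and Hochster(2020)]{ah} Ananyan, T. and Hochster, M. (2020). Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.} 33, 291--309.
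\bibitem[Berarducci et~al.(2026)]{berarducci} Berarducci, A., Lembo, M., Vinciotti, V. and Wit, E.~C. (2026). Causal regularization for robust prediction. arXiv:2611.18814.
\bibitem[Birch(1962)]{birch} Birch, B.~J. (1962). Forms in many variables. \emph{Proc. Roy. Soc. London Ser. A} 265, 245--263.
\bibitem[Eisenbud(1995)]{eisenbud} Eisenbud, D. (1995). \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer.
\bibitem[Ge et~al.(2015)]{ghk} Ge, R., Huang, Q. and Kakade, S.~M. (2015). Learning mixtures of Gaussians in high dimensions. In \emph{Proc. 47th ACM Symposium on Theory of Computing}.
\bibitem[Kania and Wit(2022)]{kania} Kania, L. and Wit, E.~C. (2022). Causal regularization: on the trade-off between in-sample risk and out-of-sample risk guarantees. arXiv:2205.01593.
\bibitem[Kennerberg and Wit(2023a)]{kwa} Kennerberg, P. and Wit, E.~C. (2023a). Worst-risk minimization in generalized structural equation models. arXiv preprint, June 2023.
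\bibitem[Kennerberg and Wit(2023b)]{kwb} Kennerberg, P. and Wit, E.~C. (2023b). Optimal worst-risk minimization in structural equation models with random coefficients. arXiv:2307.15350.
\bibitem[Kostin et~al.(2025)]{kostin} Kostin, J., Gnecco, N. and Yang, F. (2025). Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710.
\bibitem[Kumar et~al.(2024)]{kumar} Kumar, A., Shiragur, K. and Uhler, C. (2024). Learning mixtures of unknown causal interventions. arXiv:2411.00213.
\bibitem[Mazaheri et~al.(2023)]{mazaheri} Mazaheri, B., Gordon, S., Rabani, Y. and Schulman, L. (2023). Causal discovery in mixtures of populations. arXiv:2311.07454.
\bibitem[Nisan and Wigderson(1997)]{nw} Nisan, N. and Wigderson, A. (1997). Lower bounds on arithmetic circuits via partial derivatives. \emph{Comput. Complexity} 6, 217--234.
\bibitem[Rothenh\"ausler et~al.(2015)]{backshift} Rothenh\"ausler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. In \emph{Advances in Neural Information Processing Systems} 28.
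\bibitem[Rothenh\"ausler et~al.(2021)]{anchor} Rothenh\"ausler, D., Meinshausen, N., B\"uhlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. \emph{J. R. Stat. Soc. Ser. B} 83, 215--246.
\bibitem[Saeed et~al.(2020)]{saeed} Saeed, B., Panigrahi, S. and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. In \emph{Proc. 37th International Conference on Machine Learning}.
\bibitem[Shen et~al.(2023)]{drig} Shen, X., B\"uhlmann, P. and Taeb, A. (2023). Causality-oriented robustness: exploiting general additive interventions. arXiv:2307.10299.
\bibitem[Taveira Blomenhofer et~al.(2022)]{bcmo} Taveira Blomenhofer, A., Casarotti, A., Micha{\l}ek, M. and Oneto, A. (2022). Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. arXiv:2204.09356.
\bibitem[Varambally et~al.(2023)]{varambally} Varambally, S., Ma, Y.-A. and Yu, R. (2023). Discovering mixtures of structural causal models from time series data. arXiv:2310.06312.
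\bibitem[Xu et~al.(2026)]{xu} Xu, D., Hyv\"arinen, A. and Magliacane, S. (2026). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.
\end{thebibliography}

\end{document}
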